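\documentclass[10pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{booktabs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\vX}{\mathbf X}
\newcommand{\vZ}{\mathbf Z}
\newcommand{\vP}{\mathbf P}
\newcommand{\va}{\mathbf a}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\valpha}{\boldsymbol{\alpha}}
\newcommand{\vDelta}{\boldsymbol{\Delta}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}{Remark}

\title{Which Linear Operator Constraints Can Be Tested from Incomplete Response Functions When the Sampling Density Is Unknown?}
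\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A necessary and sufficient condition is given for a linear operator constraint in function-on-scalar regression to be testable when each response is recorded, with noise, at finitely many random points of a random subset of its domain. The level is required to hold for every sampling density, over a Hilbert-norm ball of the null space and under a second moment bound. The answer depends only on the directions in which point evaluation is bounded on the null space. If the measurement errors have a density, no test has power above its level against departures orthogonal to these directions, whatever the numbers of curves and of points per curve. One explicit test has finite sample level and, if the sampling covers the domain, is consistent against all other alternatives, even with one point per curve. For systems of constant-coefficient differential equations, we compute the critical Sobolev smoothness from the complex characteristic variety. Below it the constraint is untestable. Above it, and for sampling intensities that are locally bounded away from zero, the test detects departures in any fixed direction that vanish more slowly than $n^{-1/2}$. With only an $L^2$ bound, a system that leaves no linear combination of its unknowns free is testable if and only if it is hypoelliptic. Thus polynomial trends and the Laplace and heat equations can be tested without a smoothness bound, whereas additivity and the wave equation cannot. Neither can symmetry or periodicity of a curve.
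\end{abstract}

\section{Introduction}

We determine which linear operator constraints on functional regression coefficients can be tested when the responses are incompletely observed and the density of the evaluation points is unknown. The domain is a nonempty bounded open set $\cT \subset \R^d$, so that both curves and spatially varying coefficient models \cite{zhu} are covered. Subject $i$ has evaluation points $T_{i,1}, \ldots, T_{i,N_i}$, and the value
\begin{equation}\label{model}
Y^\ast_{i,m} = \vX_i^\top \vbeta(T_{i,m}) + \vZ_i^\top \valpha(T_{i,m}) + e_{i,m}
\end{equation}
is recorded when $T_{i,m}$ falls in a subject-specific random subset of $\cT$. The coefficients $\vbeta:\cT\to\R^p$ and $\valpha:\cT\to\R^q$ are square-integrable. The error $e_{i,m}$ contains both the subject's random deviation from the regression surface and a measurement error. The null hypothesis is
\begin{equation}\label{null}
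H_0: \cC\vbeta = \mathbf 0,
\end{equation}
where $\cC$ is a linear operator whose kernel is closed in $L^2 = L^2(\cT;\R^p)$.

Park, Han and Simpson \cite{phs} combined partial observation \cite{kraus} with discrete noisy sampling in this way, and proposed \eqref{null} as a common form for possibly infinite dimensional hypotheses. It contains the pointwise contrasts of \cite{zc} and the probes $\langle c,\beta_j\rangle=0$ of \cite{rs}. The theory in \cite{phs} is developed for a kernel spanned by given orthonormal functions. For discrete data it rests on pre-smoothing, and asks for sample paths with bounded derivatives and at least $n^{\theta}$ points per curve, where $\theta>5/3$. Recent tests for the mean of sparse functional data \cite{ps,md} need far fewer points, under regularity conditions on the mean or the sampling density. Minimax tests of composite hypotheses given by diagonal quadratic functionals over smoothness ellipsoids are studied in \cite{cd}. These works do not say which operators in \eqref{null} admit a valid test at all, or how much smoothness a given operator requires.

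It has been known since \cite{bs} that some nonparametric hypotheses cannot be tested. General criteria are available in terms of convex hulls of sampling distributions or topologies on them \cite{kraft,ermakov}, but they must be evaluated separately for each hypothesis. The closest concrete results concern single problems. Robins and Ritov \cite{rr} treat the average of a regression function without smoothness, which corresponds to one probe. Shah and Peters \cite{sp} show that conditional independence is untestable, and its analogue here is $\partial\beta/\partial t_1=0$. Barber \cite{barber} shows that distribution-free confidence intervals for a binary regression function need not shrink. To our knowledge, no classification of linear constraints has been given.

Our contributions are as follows. First, for every operator and every Hilbert-norm bound on the null coefficient, we identify exactly the alternatives that can be detected by tests valid for all sampling densities. A single test detects all of them. Second, when only an $L^2$ bound is imposed, we show that the testable null spaces are precisely the orthogonal sums of a space defined by pointwise contrasts and a space with a reproducing kernel. Third, for constant-coefficient differential systems, we reduce testability under a Sobolev bound to the convergence of an explicit integral. At smoothness zero, the condition is H\"ormander's hypoellipticity. This last equivalence persists when the sampling density is known up to an arbitrarily small relative error, provided that the covariates are bounded and the error law may vary with the location and the covariates.

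Section \ref{sec:main} states the results, Section \ref{sec:examples} applies them to specific constraints, and Section \ref{sec:discussion} discusses their scope. The computation of the test and all proofs of the theorems are given in the Appendix.

\section{Main results}\label{sec:main}

\subsection{Discretely sampled partial responses}\label{subsec:setup}

Let $\delta_i$ be the indicator of the subset on which subject $i$ can be observed. The data consist of $N_i$ and the pairs $(T_{i,m},Y^\ast_{i,m})$ with $\delta_i(T_{i,m})=1$, for $i=1,\ldots,n$, where $n\ge2$. The following conditions are assumed throughout.
\begin{itemize}
\item[C1:] The designs $\cD_i=(N_i,\delta_i,T_{i,1},\ldots,T_{i,N_i})$ are i.i.d. The law of the integer $N_i\ge1$ may depend on $n$, the process $\delta_i$ is jointly measurable, and the $T_{i,m}$ are i.i.d.\ with Lebesgue density $\lambda$. These three components are independent.
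\item[C2:] The pairs $(\cD_i,(e_{i,m})_m)$ are independent across subjects, and $E(e_{i,m}\,|\,\cD_i)=0$.
\item[C3:] The covariates are nonrandom and the design matrix $(\mathbb X,\mathbb Z)$ has full column rank. Let $\tilde{\mathbb X}$, with rows $\tilde\vX_i^\top$, be the residual of $\mathbb X$ after projection on $\mathbb Z$, and put
\[
\va_i=n(\tilde{\mathbb X}^\top\tilde{\mathbb X})^{-1}\tilde\vX_i,\qquad
A_n^2=\frac1n\sum_{i=1}^n|\va_i|^2\big(1+|\vX_i|^2+|\vZ_i|^2\big).
\]
The sequence $A_n$ is bounded.
\end{itemize}
Random covariates that are independent of the designs and errors are handled by conditioning. The alternatives in our negative results have the usual error structure.
\begin{itemize}
\item[C4:] $e_{i,m}=\epsilon_i(T_{i,m})+\varepsilon_{i,m}$. The $\epsilon_i$ are i.i.d.\ centered, jointly measurable processes whose covariance $\gamma$ satisfies $\int_\cT\gamma(t,t)\dd t<\infty$. The $\varepsilon_{i,m}$ are i.i.d.\ as $\varepsilon$, which is centered and has a finite variance and a Lebesgue density. The two families are independent of each other and of the designs.
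\end{itemize}
We call $\pi(t)=\lambda(t)E\delta_i(t)$ the sampling intensity. No regularity is imposed on $\lambda$ or $\delta_i$.

\subsubsection{Level and testability}

The size of a null coefficient is measured in a separable Hilbert space $\cH\subset\ker\cC$ that is continuously embedded in $L^2$. Its closed ball of radius $M>0$ is denoted by $\cH(M)$. The main choices are
\[
\cH^s=\ker\cC\cap H^s(\cT)\qquad(s\ge0),
\]
where $H^s(\cT)$ consists of the restrictions to $\cT$ of elements of the Sobolev space $H^s(\R^d;\R^p)$, with the quotient norm. In particular, $\cH^0$ is $\ker\cC$ with the $L^2$ norm. The symbol $\langle\cdot,\cdot\rangle$ without a subscript denotes the $L^2$ inner product.

For a law $P$ satisfying C1--C3, define the second moment
\[
V(P)=\int_\cT\big(|\vbeta|^2+|\valpha|^2\big)\lambda\dd t+\max_{i\le n}E\Big(\frac1{N_i}\sum_{m=1}^{N_i}e_{i,m}^2\Big).
\]
Let $\cP_0(M,B)$ be the class of such laws with $\vbeta\in\cH(M)$ and $V(P)\le B^2$. A possibly randomized test $\phi$ has \emph{level} $\alpha$ if $E_Q\phi\le\alpha$ for every $Q\in\cP_0(M,B)$.

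A sequence of laws $P_n$ is \emph{regular} if $\lambda$ and $\pi$ do not depend on $n$, $\pi>0$ almost everywhere, and $V(P_n)$ is bounded. We say that \eqref{null} is \emph{testable in} $\cH$ if, for all $M,B>0$ and $\alpha\in(0,1)$, there are tests of level $\alpha$ whose power tends to one along every regular sequence with a fixed $\vbeta\notin\ker\cC$.

\subsubsection{Visible directions and undetectable alternatives}

Let $v_1,v_2,\ldots$ be Borel versions of an orthonormal basis of $\cH$, followed by zeros if $\cH$ is finite dimensional. For $t\in\cT$ and $x\in\R^p$, let $k_tx$ be the sequence $(x^\top v_l(t))_{l\ge1}$. Define
\begin{equation}\label{visible}
F(t)=\{x\in\R^p:k_tx\in\ell^2\},\qquad
\cN=\{f\in L^2: f(t)\perp F(t)\ \text{a.e.}\}.
\end{equation}
We call $F(t)$ the space of \emph{visible directions} at $t$. They are the directions in which the value of a null coefficient at $t$ is controlled by its norm. By Lemma \ref{lem:eval}, a change of basis alters $F$ only on a null set. The closed subspace $\cN$ consists of the functions with no visible component.

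\begin{thm}\label{thm:hard}
Let $P$ satisfy C1--C4, with $V(P)<B^2$ and $\vbeta\in\cH(M)+\cN$. Then, for every $n$, every law of $N_i$ and every test $\phi$,
\[
E_P\phi\le\sup_{Q\in\cP_0(M,B)}E_Q\phi .
\]
The supremum may be restricted to laws $Q$ that differ from $P$ only in $\vbeta$ and $\lambda$, and whose sampling density is bounded away from zero and has bounded derivatives of all orders.
\end{thm}

The error laws and the nuisance coefficient may thus be known, and the number of points per curve may grow arbitrarily fast with $n$. The main step of the proof is Lemma \ref{lem:indep}, which says that unbounded evaluations at generic points cannot cancel one another. As a result, the invisible components of a null coefficient can be approximately prescribed at any finite number of generic points, at an arbitrarily small cost in norm. We combine this with the sample--resample device of \cite{barber}.

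\begin{rmk}
A test whose level holds conditionally on the evaluation points has that level for every $\lambda$. Theorem \ref{thm:hard} therefore applies to such a test even when the actual sampling density is uniform. Since the theorem holds for each $n$, it also applies to tests whose level is only uniformly asymptotic.
\end{rmk}

\subsection{A test for all remaining alternatives}\label{subsec:test}

\subsubsection{The test statistic}

Let $\cW$ be the set of arrays $w=(w_{i,m})$ with $w_{i,m}\in F(T_{i,m})$ and $|w_{i,m}|\le\delta_i(T_{i,m})$. For $w\in\cW$, put
\[
\langle w,f\rangle_n=\frac1n\sum_{i=1}^n\frac1{N_i}\sum_{m=1}^{N_i}w_{i,m}^\top f(T_{i,m}),\qquad
D(w)=\Big(\sum_{l\ge1}\langle w,v_l\rangle_n^2\Big)^{1/2},
\]
\[
L(w)=\frac1n\sum_{i=1}^n\frac1{N_i}\sum_{m=1}^{N_i}w_{i,m}^\top\va_i\,Y^\ast_{i,m}.
\]
The statistic $L(w)$ estimates $\langle w,\vbeta\rangle_n$, which is at most $MD(w)$ under the null hypothesis. Because the weights lie in the visible directions, $D(w)$ is finite.

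Let $g_1,g_2,\ldots$ enumerate the $\R^p$-valued polynomials with rational coefficients. For $r\ge1$ and $\tau\in\{0,1\}$, let $\hat w_{r,\tau}$ be the element of least Euclidean norm among the maximizers over $\cW$ of
\begin{equation}\label{weights}
n^{-\tau/2}\langle w,g_r\rangle_n-D(w).
\end{equation}
It exists and is unique, since \eqref{weights} is concave and continuous on a compact convex set. The choice $\tau=0$ is aimed at fixed alternatives and $\tau=1$ at local ones. Selecting weights by their worst-case bias, and then allowing for that bias, follows \cite{donoho,ak,kallus}. The test statistic is
\begin{equation}\label{stat}
T_n=\frac{n-1}{A_n^2}\sum_{r=1}^n\sum_{\tau=0}^1 2^{-r-1}\big\{L(\hat w_{r,\tau})-MD(\hat w_{r,\tau})\big\}_+^2 ,
\end{equation}
and we reject \eqref{null} if $T_n>B^2/\alpha$.

\subsubsection{Level and power considerations}

Call $\psi\in L^2$ \emph{admissible} if, for some constant $C$ and almost every $t$,
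\begin{equation}\label{admissible}
\psi(t)\in F(t)\quad\text{and}\quad|\psi(t)|+\|k_t\psi(t)\|_{\ell^2}\le C\pi(t).
\end{equation}
A \emph{witness} for $\vDelta\in L^2$ is an admissible $\psi$ such that $\langle\psi,\vDelta\rangle\ne0$ and $\langle\psi,f\rangle=0$ for all $f\in\cH$.

\begin{thm}\label{thm:test}
Under C1--C3, the test based on \eqref{stat} has the following properties.
\begin{enumerate}
\item[(i)] It has level $\alpha$ for every $n$.
\item[(ii)] Its power tends to one along every regular sequence with a fixed coefficient $\vbeta\notin\cH(M)+\cN$.
\item[(iii)] Consider a regular sequence with $\vbeta=\vbeta_0+\rho_n\vDelta$, where $\vbeta_0\in\cH$, $\int|\vDelta|^2\lambda<\infty$, and $\vDelta$ has a witness. The power tends to one if $\sqrt n\,\rho_n/(1+M+B)\to\infty$. In this part $M$ and $B$ may depend on $n$.
\end{enumerate}
\end{thm}

All three parts allow $N_i=1$. The order $n^{-1/2}$ in (iii) cannot be improved in general: with $N_i=1$, bounded covariates and Gaussian errors, the Kullback--Leibler divergence from the law with coefficient $\vbeta_0$ is $O(n\rho_n^2)$. If no bounds are known, one may take $M=B=\log n$. The level then holds over each fixed null class for all large $n$, and (iii) covers $\rho_n=n^{-a}$ for every $a\in[0,1/2)$.

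Theorems \ref{thm:hard} and \ref{thm:test} identify $\cH(M)+\cN$ as the set of undetectable coefficients. This gives the classification.

\begin{cor}\label{cor:class}
The constraint \eqref{null} is testable in $\cH$ if and only if $\cN\subset\ker\cC$. It is testable in $\cH^0$ if and only if there is an orthogonal decomposition
\begin{equation}\label{structure}
\ker\cC=\{f\in L^2:f(t)\in S(t)\ \text{a.e.}\}\oplus\mathcal R,
\end{equation}
where $S(t)$ is a measurable family of subspaces of $\R^p$, and the closed subspace $\mathcal R$ has an orthonormal basis $(r_l)$ with $\sum_l|r_l(t)|^2<\infty$ a.e.
\end{cor}

The first summand in \eqref{structure} is the null space of a pointwise contrast. The second has the reproducing kernel $\sum_lr_l(t)r_l(t')^\top$, defined almost everywhere; in operator terms, the projection on $\mathcal R$ is a Carleman operator \cite{hs}. Finite dimensional spans are the simplest spaces of this kind.

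\subsection{Differential operator constraints}\label{subsec:pde}

Let $\vP$ be a matrix with $p$ columns whose entries are real polynomials in $d$ variables, and let $\cC=\vP(\partial)$ act on distributions in $\cT$. We assume that
\begin{equation}\label{nondeg}
\text{no nonzero } x\in\R^p \text{ satisfies } \vP(z)x=0 \text{ for all } z.
\end{equation}
A direction that violates \eqref{nondeg} does not enter the hypothesis, and it can be moved to $\valpha$ by a rotation of the covariates. The characteristic variety and the distance to it are
\[
\cZ=\{\zeta\in\mathbb C^d:\operatorname{rank}\vP(\ii\zeta)<p\},\qquad
\varrho(\xi)=\operatorname{dist}(\xi,\cZ)\quad(\xi\in\R^d),
\]
with $\varrho=\infty$ if $\cZ$ is empty. For $s\ge0$ and $R>0$, define
\begin{equation}\label{tube}
I_s(R)=\int_{\{\xi\in\R^d:\ \varrho(\xi)\le R\}}(1+|\xi|^2)^{-s}\dd\xi .
\end{equation}

\begin{thm}\label{thm:pde}
Let $\cC=\vP(\partial)$ satisfy \eqref{nondeg}, and let $\cH=\cH^s$.
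\begin{enumerate}
\item[(i)] Suppose that, for some rational $s'\in[0,s]$, $I_{s'}(R)<\infty$ for every $R$. Then \eqref{null} is testable. If $\pi$ is bounded away from zero on compact subsets of $\cT$, then every $\vDelta\notin\ker\cC$ has a witness.
\item[(ii)] Suppose that $I_s(R)=\infty$ for some $R$. Then \eqref{null} is not testable. If $p=1$, then $\cN=L^2$, so that Theorem \ref{thm:hard} applies to every coefficient function.
\end{enumerate}
\end{thm}

For rational $s$, finiteness of all the integrals \eqref{tube} is thus necessary and sufficient. The critical smoothness is
\[
s^\ast=\inf\{s\ge0:I_s(R)<\infty\text{ for all }R\}\in[0,d/2].
\]
The constraint is testable for every $s>s^\ast$ and untestable for every $s<s^\ast$. When $p=1$ and $\pi$ is locally bounded away from zero, the transition is abrupt. Below $s^\ast$ no fixed alternative covered by Theorem \ref{thm:hard} can be detected, and above $s^\ast$ every direction is detected at the parametric rate.

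A system is \emph{hypoelliptic} if every distributional solution of $\vP(\partial)f=0$ is infinitely differentiable. By H\"ormander's theorem \cite{h55,h58}, this holds if and only if $\varrho(\xi)\to\infty$ as $|\xi|\to\infty$. If $\{\varrho\le R\}$ is unbounded, then $\{\varrho\le R+1\}$ has infinite volume. Hypoellipticity is therefore equivalent to $I_0(R)<\infty$ for all $R$, and we obtain the following.

\begin{cor}\label{cor:hypo}
Under \eqref{nondeg}, the constraint $\vP(\partial)\vbeta=\mathbf 0$ is testable in $\cH^0$ if and only if the system is hypoelliptic.
\end{cor}

\subsection{Nearly known sampling densities}\label{subsec:near}

The null densities in Theorem \ref{thm:hard} are smooth and positive, but they obey no common bound. At $s=0$ the obstruction remains for densities that are uniformly close to a given one. The mechanism is that weak limits do not commute with products, as in the theory of compensated compactness \cite{tartar}. An oscillation of $\lambda$ and an oscillation of a null coefficient combine into a trend that does not oscillate.

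\begin{thm}\label{thm:near}
Suppose that the $\vX_i$ are bounded uniformly in $i$ and $n$. Let $u_l\in\cH(1)$ satisfy $|u_l|\le1$, and suppose that $u_l\to0$ and $u_lu_l^\top\to\Sigma$ weak$^\ast$ in $L^\infty$. Let $P^0$ satisfy C1--C4 with coefficient $\vbeta_0\in\cH$ and density $\lambda$, where $\|\vbeta_0\|_\cH<M$ and $V(P^0)<B^2$.

There is $\eta_0>0$, independent of $n$ and of the law of $N_i$, with the following property. For $0<\eta\le\eta_0$ and measurable $g:\cT\to\R^p$ with $|g|\le1$, let $P$ be obtained from $P^0$ by replacing $\vbeta_0$ with $\vbeta_0+\eta^2\Sigma g$. Then every test $\phi$ satisfies
\[
E_P\phi\le\sup\big\{E_Q\phi:\ Q\in\cP_0(M,B),\ |\lambda_Q-\lambda|\le2\eta\lambda\big\},
\]
where $\lambda_Q$ is the sampling density under $Q$.

If $\vP(\partial)$ satisfies \eqref{nondeg} and is not hypoelliptic, then $\cH^0$ contains such a sequence with $\Sigma g\notin\ker\cC$ for some $g$. If in addition $p=1$, then $\Sigma$ is bounded away from zero.
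\end{thm}

The null laws used here have centered measurement errors whose distribution depends on the location and the covariates, as C2 permits. For bounded covariates, Corollary \ref{cor:hypo} therefore remains true when the level is required only for densities within any fixed relative error of the uniform density. In the scalar non-hypoelliptic case, a whole supremum-norm ball around $\vbeta_0$ is undetectable, and its radius does not shrink with $n$ or $N_i$.

\section{Examples}\label{sec:examples}

Table \ref{table} lists the smoothness needed by several constraints. We verify its entries below.

\begin{table}[ht]
\centering
\caption{Values of $s\ge0$ for which a constraint is testable in $\cH^s$. Here $\nabla'^2=\sum_{j\ge2}\partial_j^2$, and $d\ge2$ in the middle block.}\label{table}
\vspace{2mm}
\begin{tabular}{lll}
\toprule
Constraint & Equation & Testable for\\
\midrule
Parametric trend & $\dim\ker\cC<\infty$ & all $s$\\
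Pointwise contrast & $\mathbf C\vbeta(t)=\mathbf 0$ & all $s$\\
Probe & $\langle c,\beta\rangle=0$, $c\neq0$ & $s>d/2$\\
\midrule
Laplace equation & $\partial_1^2\beta+\nabla'^2\beta=0$ & all $s$\\
Heat equation & $\partial_1\beta=\nabla'^2\beta$ & all $s$\\
Additivity & $\partial_j\partial_k\beta=0$, $j\ne k$ & $s>1/2$\\
Only $k$ relevant coordinates, $1\le k<d$ & $\partial_j\beta=0$, $j>k$ & $s>k/2$\\
Plate equation & $\partial_1^2\beta+(\nabla'^2)^2\beta=0$ & $s>d/4$\\
Wave equation & $\partial_1^2\beta=\nabla'^2\beta$ & $s>(d-1)/2$\\
Divergence-free field, $p=d$ & $\sum_j\partial_j\beta_j=0$ & $s>d/2$\\
\midrule
Derivative relation on $(0,1)$ & $\beta_2'=\beta_1$ & $s>1/2$\\
Symmetry on $(0,1)$ & $\beta(t)=\beta(1-t)$ & $s>1/2$\\
Periodicity on $(0,1)$ & $\beta(t)=\beta(t+1/2)$ & $s>1/2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Trends and contrasts}

If $\ker\cC$ is finite dimensional, then $F(t)=\R^p$ and $\cN=\{0\}$. When $\pi>0$ a.e., the admissible functions form a dense subspace of $L^2$. A dense subspace meets every closed subspace of finite codimension in a dense subset, so every $\vDelta\notin\ker\cC$ has a witness.

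For a pointwise contrast, $k_t$ vanishes on the row space of $\mathbf C$ for almost every $t$, so $\cN\subset\ker\cC$. A witness is obtained by projecting $\vDelta(t)$ on the row space and restricting the result to $\{|\vDelta|\le J\pi\}$ for a large $J$. Both kinds of hypothesis can thus be tested at the parametric rate with one point per curve and no smoothness.

\subsection{Differential equations}

The Laplace and heat equations are hypoelliptic. For additivity, $\cZ$ is the union of the complex coordinate axes, and for $k$ relevant coordinates it is a coordinate subspace of dimension $k$. The integrals \eqref{tube} converge exactly when $2s>1$ and $2s>k$, respectively. For the divergence and derivative relations, $\cZ=\mathbb C^d$.

Write $\xi=(\xi_1,\xi')$. For the wave equation, $\varrho(\xi)\le R$ implies $\big||\xi_1|-|\xi'|\big|\le C_R$, while $\big||\xi_1|-|\xi'|\big|\le1$ implies $\varrho(\xi)\le1$. The condition is therefore $2s>d-1$. For the plate equation, $\varrho(\xi)\le R$ implies $\big||\xi_1|-|\xi'|^2\big|\le C_R(1+|\xi'|)$, while $\big||\xi_1|-|\xi'|^2\big|\le|\xi'|$ implies $\varrho(\xi)\le1$. The condition is $\int_{\R^{d-1}}(1+|\xi'|)^{1-4s}\dd\xi'<\infty$, that is, $s>d/4$.

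\subsection{Nonlocal constraints}

For $s>d/2$, the Sobolev embedding gives $F(t)=\R^p$, and every constraint is testable. For $s\le d/2$, the proof of Theorem \ref{thm:pde}(ii), applied with $p=1$ and $\cZ=\mathbb C^d$, shows that $H^s(\cT)$ itself has no visible direction. Removing finitely many basis functions does not change \eqref{visible}, so $\cN=L^2$ for a probe.

On $(0,1)$, the functions $l^{-s}\cos(4\pi lt)$ are symmetric and have period $1/2$. They form a Bessel sequence in $H^s$ by the argument for \eqref{bessel}. Since $\cos^2x+\cos^22x\ge1/4$, their squares have an infinite sum at every $t$ when $s\le1/2$. Lemma \ref{lem:eval} then gives $\cN=L^2$ for both constraints.

\section{Discussion}\label{sec:discussion}

We have characterized the linear operator constraints that can be tested from discretely and partially observed responses when the level must hold for every sampling density. Provided that $\pi>0$ almost everywhere, the answer does not depend on the missing segments or on the number of points per curve. It depends on whether the null hypothesis, together with the norm bound, controls point values. A hypoelliptic equation supplies this control by itself. For other equations the analyst must assume it, and \eqref{tube} says how much must be assumed.

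The results have several limitations. The test is calibrated by Markov's inequality and is conservative, and we have not studied its numerical performance. Its power guarantees concern fixed directions and are not uniform over classes of alternatives. For $s>0$, the negative part of Theorem \ref{thm:pde} uses the absence of common bounds on $\lambda$. If two-sided bounds are known, compactness of the Sobolev ball forces $\Sigma=0$ in Theorem \ref{thm:near}, and the relevant question becomes the best separation rate. That rate, and a criterion like \eqref{tube} for operators with variable coefficients, are not determined here.

\appendix

\section{Technical Details}

\subsection{Numerical Implementation}

The function $D(w)^2$ is a positive semidefinite quadratic form in the recorded weights, with entries given by the inner products $\langle k_tx,k_{t'}x'\rangle_{\ell^2}$. When $F(t)=\R^p$, it equals
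\[
\frac1{n^2}\sum_{i,m}\sum_{i',m'}\frac{w_{i,m}^\top K(T_{i,m},T_{i',m'})\,w_{i',m'}}{N_iN_{i'}},\qquad K(t,t')=\sum_lv_l(t)v_l(t')^\top .
\]
Once these inner products are available, \eqref{weights} is a second-order cone program, and selecting its least-norm solution is another. The weights do not involve the responses, the covariates, $M$ or $B$. By uniqueness, relabeling the designs relabels the weights in the same way. They are measurable by Lemma \ref{lem:finite} and the measurable maximum theorem.

\subsection{Technical Details for Section \ref{subsec:setup}}

\begin{lem}\label{lem:finite}
Let $x_1,x_2,\ldots\in\R^J$ and $F=\{y:\sum_l(y^\top x_l)^2<\infty\}$. The orthogonal projection on $F$ is a Borel function of $(x_l)$. If $z\perp F$, then
\[
\inf\Big\{\sum_lc_l^2+\Big|z-\sum_lc_lx_l\Big|^2:\ (c_l)\text{ finitely supported}\Big\}=0 .
\]
\end{lem}

\begin{proof}
Put $G_L=\sum_{l\le L}x_lx_l^\top$ and $R_L=(I+G_L)^{-1}$. The matrices $R_L$ decrease to a symmetric limit $R$. For $z\in\R^J$, let $y_L=R_Lz$ and $c_l=x_l^\top y_L$ for $l\le L$. Then $z-\sum_{l\le L}c_lx_l=y_L$, and
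\begin{equation}\label{ridge}
\sum_{l\le L}c_l^2+|y_L|^2=y_L^\top(I+G_L)y_L=z^\top R_Lz\le|z|^2 .
\end{equation}
Hence $y_L^\top G_{L'}y_L\le|z|^2$ for $L'\le L$. Letting $L\to\infty$ and then $L'\to\infty$ gives $Rz\in F$. If $z\perp F$, then $z^\top R_Lz\to z^\top Rz=0$, and \eqref{ridge} proves the last assertion.

If $Rz=0$ and $y\in F$, then $(y^\top z)^2\le y^\top(I+G_L)y\cdot z^\top R_Lz\to0$. Thus $\ker R\subset F^\perp$, and the range of $R$ is exactly $F$. The projection on $F$ is $\lim_{j\to\infty}R(R+I/j)^{-1}$, which is Borel.
\end{proof}

A sequence $(u_j)$ in $\cH$ is a \emph{Bessel sequence} if $\|\sum_jc_ju_j\|_\cH^2\le C\sum_jc_j^2$ for finitely supported $(c_j)$. By duality, this is equivalent to $\sum_j\langle u_j,f\rangle_\cH^2\le C\|f\|_\cH^2$ for all $f\in\cH$.

\begin{lem}\label{lem:eval}
If $f=\sum_lc_lv_l\in\cH$, then for almost every $t$ we have $x^\top f(t)=\langle c,k_tx\rangle_{\ell^2}$ for all $x\in F(t)$. If $(u_j)$ is a Bessel sequence, then for almost every $t$ we have $\sum_j(x^\top u_j(t))^2<\infty$ for all $x\in F(t)$.
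\end{lem}

\begin{proof}
The partial sums of $\sum_lc_lv_l$ converge in $L^2$, so a subsequence converges almost everywhere. This proves the first claim. Apply it to each $u_j$. Outside one null set, $x^\top u_j(t)=\langle u_j,f_{t,x}\rangle_\cH$ for all $j$ and $x\in F(t)$, where $f_{t,x}\in\cH$ has the coefficients $k_tx$. The second claim follows.
\end{proof}

\begin{lem}\label{lem:indep}
Fix $K\ge1$. For almost every $(t_1,\ldots,t_K)\in\cT^K$, the following holds for all $x_1,\ldots,x_K\in\R^p$: if $\sum_jk_{t_j}x_j\in\ell^2$, then $x_j\in F(t_j)$ for every $j$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:finite}, the set where the conclusion fails for $j=1$ is Borel. By symmetry and Fubini's theorem, it suffices to fix $t_2,\ldots,t_K$ and to prove the conclusion for $j=1$ and almost every $t_1=t$.

The sequences $k_{t_j}x$, for $j\ge2$ and $x\in\R^p$, span a finite dimensional subspace of $\R^{\mathbb N}/\ell^2$. Let $b_1,\ldots,b_J\in\R^{\mathbb N}$ represent a basis of it, and put
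\[
F'(t)=\Big\{(x,c)\in\R^p\times\R^J:\ k_tx-\sum_{r=1}^Jc_rb_r\in\ell^2\Big\}.
\]
We must show that, for almost every $t$, every $(x,c)\in F'(t)$ has $c=0$.

Let $(x(t),c(t))$ be a fixed column of the projection matrix on $F'(t)$. It is bounded, and it is Borel by Lemma \ref{lem:finite}. Put $h(t)=k_tx(t)-\sum_rc_r(t)b_r\in\ell^2$ and $A=\{t:\|h(t)\|_{\ell^2}\le C\}$, where $C<\infty$. Multiplying by $c_{r'}(t)$ and integrating each coordinate over $A$ gives
\[
\sum_{r=1}^J\Big(\int_Ac_{r'}c_r\dd t\Big)b_r
=\big(\langle\mathbf 1_Ac_{r'}x,v_l\rangle\big)_{l\ge1}-\int_Ac_{r'}h\dd t .
\]
The first term on the right is in $\ell^2$, because $f\mapsto\langle\mathbf 1_Ac_{r'}x,f\rangle$ is a bounded functional on $\cH$. The second is in $\ell^2$ by Minkowski's inequality. Since the $b_r$ are independent modulo $\ell^2$, all coefficients on the left vanish. In particular, $\int_Ac_{r'}^2\dd t=0$.

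Letting $C\to\infty$ shows that $c(t)=0$ almost everywhere. The finitely many columns span $F'(t)$, which completes the proof.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:hard}}

Write $\vbeta=\vbeta_0+\vDelta$ with Borel versions of $\vbeta_0\in\cH(M)$ and $\vDelta\in\cN$. Let $P_{f,\mu}$ be the law obtained from $P$ by replacing $(\vbeta,\lambda)$ with $(f,\mu)$. Put $N=\sum_iN_i$, and let $\mathrm{TV}$ denote the total variation distance between laws of the data. Fix $K\ge1$ and $0<\eta<B-V(P)^{1/2}$. Let $t_1,\ldots,t_K$ be auxiliary i.i.d.\ points with density $\lambda$.

\emph{Step 1: interpolation.} Apply Lemma \ref{lem:finite} to the vectors $(v_l(t_1),\ldots,v_l(t_K))$ in $\R^{pK}$. By Lemma \ref{lem:indep}, the corresponding subspace is almost surely $F(t_1)\times\cdots\times F(t_K)$, and $(\vDelta(t_j))_{j\le K}$ is orthogonal to it. Hence there are finite combinations $u$ of the $v_l$ for which $\|u\|_\cH+\max_j|u(t_j)-\vDelta(t_j)|$ is arbitrarily small.

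Let $\mathcal G$ be the countable set of finite rational combinations of $\vbeta_0,v_1,v_2,\ldots$ that lie in $\cH(M)$. Choose a rational $a<1$ close to one, and then $u$ as above with rational coefficients and $\|u\|_\cH<(1-a)M$. The function $f=a\vbeta_0+u$ shows that, almost surely,
\begin{equation}\label{interp}
\max_{j\le K}|f(t_j)-\vbeta(t_j)|<\eta
\end{equation}
for some $f\in\mathcal G$. There is therefore a nonrandom finite set $\mathcal G'\subset\mathcal G$ such that the event $\Omega$ that \eqref{interp} holds for some $f\in\mathcal G'$ has probability at least $1-\eta$.

\emph{Step 2: a random sampling density.} The sets $\{|f-\vbeta|<\eta\}$, $f\in\mathcal G'$, generate a finite partition of $\cT$. Let $U_j$ be the cell containing $t_j$, let $U=(U_1,\ldots,U_K)$, and define
\[
\lambda_U=\frac1K\sum_{j=1}^K\frac{\lambda\mathbf 1_{U_j}}{\int_{U_j}\lambda}.
\]
The event $\Omega$ depends only on $U$. On $\Omega$, there is $f_U\in\cH(M)$ with $|f_U-\vbeta|<\eta$ on $\bigcup_jU_j$.

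A draw from $\lambda_U$ is made by picking a label $j$ uniformly and sampling from $\lambda$ conditioned on $U_j$. Given that the $N$ labels are distinct, and averaging over $U$, the $N$ draws are i.i.d.\ with density $\lambda$. Thus
\begin{equation}\label{tv1}
\mathrm{TV}\big(P,\ E_UP_{\vbeta,\lambda_U}\big)\le E\min(1,N^2/K).
\end{equation}
Let $\omega(\eta)$ be the supremum of the total variation distance between $\varepsilon$ and $\varepsilon+y$ over $|y|\le\eta\max_i|\vX_i|$. Since $\varepsilon$ has a density, $\omega(\eta)\to0$ as $\eta\to0$. Conditioning on the designs and the processes $\epsilon_i$, we find on $\Omega$ that
\begin{equation}\label{tv2}
\mathrm{TV}\big(P_{\vbeta,\lambda_U},\ P_{f_U,\lambda_U}\big)\le E\min\{1,N\omega(\eta)\}.
\end{equation}

\emph{Step 3: the moment bound.} Put $H_f(t)=|f(t)|^2+|\valpha(t)|^2+\gamma(t,t)+E\varepsilon^2$, so that $V(P_{f,\mu})=\int H_f\mu$. Then $V(P_{\vbeta,\lambda_U})$ is the conditional expectation of $K^{-1}\sum_jH_{\vbeta}(t_j)$ given $U$. Jensen's inequality and the law of large numbers give
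\[
E\big|V(P_{\vbeta,\lambda_U})-V(P)\big|\le E\Big|\frac1K\sum_{j=1}^KH_{\vbeta}(t_j)-V(P)\Big|\to0\qquad(K\to\infty),
\]
whatever the partition. On $\Omega$, Minkowski's inequality gives $V(P_{f_U,\lambda_U})^{1/2}\le V(P_{\vbeta,\lambda_U})^{1/2}+\eta$. Hence, with probability at least $1-\eta-o(1)$, the event $\Omega$ occurs and $V(P_{f_U,\lambda_U})<B^2$.

Combine this with \eqref{tv1} and \eqref{tv2}, and let $K\to\infty$ and then $\eta\to0$. We obtain
\[
E_P\phi\le\sup\big\{E_{P_{f,\mu}}\phi:\ f\in\cH(M),\ V(P_{f,\mu})<B^2\big\}.
\]

\emph{Step 4: smoothing.} Fix $(f,\mu)$ in this supremum, and note that $H_f$ is Lebesgue integrable. Replace $\mu$ by $\min(\mu,C)$, extend it by zero, mollify it, add a small positive constant, and normalize it on $\cT$. For fixed $C$, the mollified functions converge boundedly and almost everywhere. Two applications of dominated convergence thus give densities $\mu_r$ of the stated regularity with $\mu_r\to\mu$ in $L^1$ and $\int H_f\mu_r\to\int H_f\mu$. For large $r$, $P_{f,\mu_r}\in\cP_0(M,B)$, and $\mathrm{TV}(P_{f,\mu_r},P_{f,\mu})\to0$. \qed

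\subsection{Technical Details for Section \ref{subsec:test}}

\begin{lem}\label{lem:mse}
Under C1--C3, each $\hat w=\hat w_{r,\tau}$ satisfies
\[
E\big\{L(\hat w)-\langle\hat w,\vbeta\rangle_n\big\}^2\le A_n^2V(P)/(n-1).
\]
\end{lem}

\begin{proof}
Write $L(\hat w)=n^{-1}\sum_ic_{ii}+L_e$, where
\[
c_{ij}=\frac1{N_j}\sum_{m=1}^{N_j}\hat w_{j,m}^\top\va_i\big\{\vX_i^\top\vbeta(T_{j,m})+\vZ_i^\top\valpha(T_{j,m})\big\}
\]
and $L_e$ is the contribution of the errors. Given all designs, $L_e$ is a sum of independent centered terms. It is therefore orthogonal to square-integrable functions of the designs, and
\[
EL_e^2\le\frac1{n^2}\sum_i|\va_i|^2\,E\Big(\frac1{N_i}\sum_me_{i,m}^2\Big).
\]

Since $n^{-1}\sum_i\va_i\vX_i^\top=I$ and $\sum_i\va_i\vZ_i^\top=0$, we have $n^{-2}\sum_{i,j}c_{ij}=\langle\hat w,\vbeta\rangle_n$. Let $\sigma$ be an independent uniform permutation. The designs are exchangeable and the weights are equivariant, so $n^{-1}\sum_ic_{ii}-\langle\hat w,\vbeta\rangle_n$ has the same law as
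\[
\frac1n\sum_ic_{i\sigma(i)}-\frac1{n^2}\sum_{i,j}c_{ij}.
\]
Given the designs, this variable is centered. The variance of $\sum_ic_{i\sigma(i)}$ is $(n-1)^{-1}$ times the sum of squares of the doubly centered array \cite{hoeffding}, and hence at most $(n-1)^{-1}\sum_{i,j}c_{ij}^2$. Finally,
\[
Ec_{ij}^2\le|\va_i|^2\big(|\vX_i|^2+|\vZ_i|^2\big)\int\big(|\vbeta|^2+|\valpha|^2\big)\lambda .
\]
Adding the two contributions proves the lemma.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:test}}

The evaluation points have a density, so Lemma \ref{lem:eval} shows that for each $f\in\cH$, almost surely,
\begin{equation}\label{bias}
|\langle w,f\rangle_n|\le\|f\|_\cH\,D(w)\quad\text{for all }w\in\cW.
\end{equation}

(i) Under the null hypothesis, \eqref{bias} gives $\{L(\hat w)-MD(\hat w)\}_+\le|L(\hat w)-\langle\hat w,\vbeta\rangle_n|$. By Lemma \ref{lem:mse}, $ET_n\le B^2$, and Markov's inequality applies.

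We record two facts for the remaining parts. Let $h\in L^2$ satisfy $\int|h|^2\lambda<\infty$, and put $|h|_n=n^{-1}\sum_iN_i^{-1}\sum_m|h(T_{i,m})|$. Then $|\langle w,h\rangle_n|\le|h|_n$ on $\cW$, and $|h|_n\to\int|h|\lambda$ in probability by Chebyshev's inequality.

Next, let $\psi$ satisfy \eqref{admissible} with $C=1$, and define $w^\circ_{i,m}=\delta_i(T_{i,m})\psi(T_{i,m})/\pi(T_{i,m})$. Then $w^\circ\in\cW$ almost surely. The sequence $(\langle w^\circ,v_l\rangle_n)_l$ is an average of $n$ i.i.d.\ elements of the unit ball of $\ell^2$, with mean $(\langle\psi,v_l\rangle)_l$. Writing $D_\psi$ for the norm of this mean, we have
\begin{equation}\label{oracle}
E\{D(w^\circ)-D_\psi\}^2\le1/n,\qquad\langle w^\circ,h\rangle_n=\langle\psi,h\rangle+o_P(1).
\end{equation}
The weights $w^\circ$ are used only for comparison in \eqref{weights}.

(ii) Put $h=\vbeta/M$. The ball $\cH(1)$ is weakly compact in $L^2$, so $\cH(1)+\cN$ is closed and convex. It does not contain $h$. By the Hahn--Banach theorem, there is $\psi\perp\cN$ with
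\[
c=\langle\psi,h\rangle-\sup_{f\in\cH(1)}\langle\psi,f\rangle=\langle\psi,h\rangle-D_\psi>0 .
\]
Orthogonality to $\cN$ means that $\psi(t)\in F(t)$ a.e. The number $c$ is continuous in $\psi\in L^2$, and $\pi>0$ a.e. We may therefore restrict $\psi$ to the set where \eqref{admissible} holds with a large $C$, and rescale it so that $C=1$, while keeping $c>0$.

Rational polynomials are dense in $L^1(\lambda)$, so there is $r$ with $\int|g_r-h|\lambda\le c/4$. For $\hat w=\hat w_{r,0}$, optimality and \eqref{oracle} give
\[
\langle\hat w,h\rangle_n-D(\hat w)\ge\langle w^\circ,h\rangle_n-D(w^\circ)-2|g_r-h|_n\ge c/2+o_P(1).
\]
By Lemma \ref{lem:mse}, $L(\hat w)-MD(\hat w)\ge Mc/2+o_P(1)$. Hence $T_n\to\infty$ in probability.

(iii) Scale the witness so that \eqref{admissible} holds with $C=1$ and $c=\langle\psi,\vDelta\rangle>0$. Here $D_\psi=0$. Choose a rational polynomial $g$ with $\int|g-\vDelta|\lambda\le c/8$. For a fixed integer $J\ge1$, let $g_r=Jg$ and $\hat w=\hat w_{r,1}$.

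Comparison with $w=0$ in \eqref{weights} gives $\sqrt nD(\hat w)\le J\sup_\cT|g|$. Comparison with $w^\circ$ gives
\[
\langle\hat w,\vDelta\rangle_n\ge\langle w^\circ,\vDelta\rangle_n-2|g-\vDelta|_n-\sqrt nD(w^\circ)/J .
\]
By \eqref{oracle}, $\sqrt nD(w^\circ)/J$ exceeds $c/8$ with probability at most $64/(cJ)^2$. So $\langle\hat w,\vDelta\rangle_n\ge c/2$ with probability at least $1-64/(cJ)^2-o(1)$. On that event, \eqref{bias} and Lemma \ref{lem:mse} yield
\[
L(\hat w)-MD(\hat w)\ge\frac{c\rho_n}2-(M+\|\vbeta_0\|_\cH)\frac{J\sup_\cT|g|}{\sqrt n}-O_P(n^{-1/2}).
\]
The right side is $c\rho_n\{1-o_P(1)\}/2$, and $n\rho_n^2/B^2\to\infty$. The lower limit of the power is therefore at least $1-64/(cJ)^2$. Letting $J\to\infty$ completes the proof. \qed

\subsubsection*{Proof of Corollary \ref{cor:class}}

If $\cN\subset\ker\cC$, then $\cH(M)+\cN\subset\ker\cC$, and Theorem \ref{thm:test} gives testability. Otherwise, take $\vbeta\in\cN\setminus\ker\cC$, $\valpha=\mathbf 0$, uniform $\lambda$, $\delta_i=1$ and independent standard normal errors. For large $B$, Theorem \ref{thm:hard} bounds the power by $\alpha$ for every $n$.

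Now let $\cH=\cH^0$. If $\cN\subset\ker\cC$, take $S(t)=F(t)^\perp$, and let $\mathcal R$ be the orthogonal complement of $\cN$ in $\ker\cC$. An orthonormal basis $(r_l)$ of $\mathcal R$ is a Bessel sequence with $r_l(t)\in F(t)$ a.e. Applying Lemma \ref{lem:eval} to the vectors of an orthonormal basis of $F(t)$ gives $\sum_l|r_l(t)|^2<\infty$ a.e.

Conversely, given \eqref{structure}, compute $F$ from the union of bases of the two summands. Then $S(t)^\perp\subset F(t)$ a.e., so $\cN$ is contained in the first summand. \qed

\subsection{Technical Details for Section \ref{subsec:pde}}

Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\mathrm D=-\ii\partial$. We use two results from algebraic and subanalytic geometry.
\begin{itemize}
\item[(a)] For every ideal of $\mathbb C[\zeta_1,\ldots,\zeta_d]$ with a nonempty zero set $\cZ$, there are an element $Q$ of the ideal and $c>0$ such that $\operatorname{dist}(\xi,Q^{-1}(0))\ge c\operatorname{dist}(\xi,\cZ)$ for all $\xi\in\R^d$. Zero sets are taken in $\mathbb C^d$. This is Lech's theorem \cite{lech}.
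\item[(b)] The volumes of the fibers of a globally subanalytic family, where finite, are given by a polynomial in finitely many globally subanalytic functions of the parameter and their logarithms \cite[Th\'eor\`eme 1]{clr}. A globally subanalytic function of $R\in(0,\infty)$ is eventually zero or asymptotic to a nonzero multiple of a power of $R$ \cite{vdd}. In particular, if all fibers of a semialgebraic family indexed by $R>0$ have finite volume, then this volume grows at most polynomially as $R\to\infty$.
\end{itemize}

\subsubsection*{Proof of Theorem \ref{thm:pde}(i)}

We claim that every $f\in\cH^s$ has a continuous version, and that for each compact $\mathcal K\subset\cT$,
\begin{equation}\label{local}
\sup_{t\in\mathcal K}|f(t)|\le C_{\mathcal K}\|f\|_{H^s(\cT)} .
\end{equation}
It suffices to prove this for $s=s'$. If $\cZ=\mathbb C^d$, the assumption says that $s>d/2$, and \eqref{local} is the Sobolev embedding.

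Otherwise, consider the ideal generated by the $p\times p$ minors of $\vP(\ii\zeta)$. Its zero set is $\cZ$. By Cramer's rule, each $Q$ in the ideal satisfies $Q(\mathrm D)u=0$ for every component $u$ of $f$. If $\cZ$ is empty, the Nullstellensatz gives $f=0$. In the remaining case, take $Q$ from (a). It vanishes on $\cZ$, and it is not the zero polynomial because $\cZ$ does not contain $\R^d$. Hence $Q$ is nonconstant.

We use the weighted bootstrap argument of \cite[Section 11.1]{hbook}. Call a positive continuous function $\kappa$ on $\R^d$ \emph{temperate} if $\kappa(\xi+\xi')\le C\langle\xi'\rangle^C\kappa(\xi)$ for some $C$. Products and quotients of temperate functions are temperate. By Young's inequality, multiplication by a function in $C_c^\infty$ is bounded for the norm $\|u\|_\kappa=\|\kappa\hat u\|_{L^2(\R^d)}$. With $Q^{(\nu)}$ denoting the partial derivatives of $Q$, put
\[
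Q_1=\Big(\sum_{\nu\ne0}|Q^{(\nu)}|^2\Big)^{1/2},\qquad h=\frac{(|Q|^2+Q_1^2)^{1/2}}{Q_1}\ge1 .
\]
The function $Q_1$ is positive, and Taylor's formula shows that $Q_1$ and $h$ are temperate.

Let $\chi,\chi_1\in C_c^\infty(\cT)$, with $\chi_1=1$ near the support of $\chi$. Since $Q(\mathrm D)u=0$, Leibniz's formula gives
\[
Q(\mathrm D)(\chi u)=\sum_{\nu\ne0}\frac{\mathrm D^\nu\chi}{\nu!}\,Q^{(\nu)}(\mathrm D)(\chi_1u).
\]
Therefore, for temperate $\kappa$,
\[
\|\chi u\|_{\kappa h}^2=\|Q(\mathrm D)(\chi u)\|_{\kappa/Q_1}^2+\|\chi u\|_\kappa^2\le C\|\chi_1u\|_\kappa^2 .
\]
Starting from $\kappa=\langle\xi\rangle^s$ and using nested cutoffs, we obtain, for every integer $J\ge1$,
\begin{equation}\label{boot}
\|\chi u\|_{\langle\xi\rangle^sh^J}\le C_{\chi,J}\|f\|_{H^s(\cT)} .
\end{equation}

Next we bound $h$ from below. Suppose that $a=\operatorname{dist}(\xi,Q^{-1}(0))\ge1$. For complex $\zeta$ with $|\zeta|\le a$, all roots of $z\mapsto Q(\xi+z\zeta)$ have modulus at least one. Factoring this polynomial gives $|Q(\xi+\zeta)|\le2^{\deg Q}|Q(\xi)|$. Cauchy's inequalities then yield $Q_1(\xi)\le C|Q(\xi)|/a$. Together with (a) and $h\ge1$, this shows that $h\ge c(1+\varrho)$ on $\R^d$.

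By \eqref{boot} and the Cauchy--Schwarz inequality,
\begin{align*}
\|\widehat{\chi u}\|_{L^1}^2&\le C\|f\|_{H^s(\cT)}^2\int\langle\xi\rangle^{-2s}\{1+\varrho(\xi)\}^{-2J}\dd\xi\\
&\le C\|f\|_{H^s(\cT)}^2\Big\{I_s(1)+\sum_{l\ge0}2^{-2Jl}I_s(2^{l+1})\Big\}.
\end{align*}
The number $I_s(R)$ is the volume of $\{(\xi,y):\varrho(\xi)\le R,\ 0<y<\langle\xi\rangle^{-2s}\}$. Since $s$ is rational, these sets form a semialgebraic family. By (b), the series converges for large $J$. Fourier inversion now proves continuity and \eqref{local}.

Return to the given $s$, and take continuous versions of the $v_l$. By \eqref{local}, $\|k_tx\|_{\ell^2}\le C_{\mathcal K}|x|$ for $t\in\mathcal K$. Thus $F(t)=\R^p$ and $\cN=\{0\}$, and Corollary \ref{cor:class} gives testability.

If $\vP(\partial)\vDelta\ne\mathbf 0$, there is a vector $\varphi$ of functions in $C_c^\infty(\cT)$ such that $\psi=\vP(-\partial)^\top\varphi$ satisfies $\langle\psi,\vDelta\rangle\ne0$. This $\psi$ is bounded, compactly supported and orthogonal to $\ker\cC$. It is admissible when $\pi$ is bounded away from zero on its support. \qed

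\subsubsection*{Proof of Theorem \ref{thm:pde}(ii)}

Let $\{\xi_l\}$ be a maximal $1$-separated subset of $\{\varrho\le R\}$. The unit balls around these points cover that set, so $\sum_l\langle\xi_l\rangle^{-2s}=\infty$. Choose $\zeta_l\in\cZ$ with $|\zeta_l-\xi_l|\le R$, and unit vectors $y_l\in\mathbb C^p$ with $\vP(\ii\zeta_l)y_l=0$. The functions
\[
f_l(t)=\langle\xi_l\rangle^{-s}y_l\exp(\ii\zeta_l^\top t)
\]
solve the system. So do their real and imaginary parts, because $\vP$ is real.

Let $\chi\in C_c^\infty(\R^d)$ equal one on $\cT$. Each derivative of $\chi(t)\exp\{\ii(\zeta_l-\xi_l)^\top t\}$ is bounded uniformly in $l$. Since $\langle\xi\rangle\le\sqrt2\langle\xi_l\rangle\langle\xi-\xi_l\rangle$, it follows that
\[
\langle\xi\rangle^s|\widehat{\chi f_l}(\xi)|\le C\langle\xi-\xi_l\rangle^{-d-1}.
\]
By separation, $\sum_l\langle\xi-\xi_l\rangle^{-d-1}$ is bounded in $\xi$. The Cauchy--Schwarz inequality gives
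\begin{equation}\label{bessel}
\Big\|\sum_lc_lf_l\Big\|_{H^s(\cT)}^2\le C\int\sum_l|c_l|^2\langle\xi-\xi_l\rangle^{-d-1}\dd\xi\le C'\sum_l|c_l|^2 .
\end{equation}
Hence $(\operatorname{Re}f_l)$ and $(\operatorname{Im}f_l)$ are Bessel sequences in $\cH^s$.

Since $|\operatorname{Im}\zeta_l|\le R$, the modulus of $\exp(\ii\zeta_l^\top t)$ is bounded below on $\cT$, uniformly in $l$. Lemma \ref{lem:eval} therefore shows that, for almost every $t$,
\[
F(t)\subset F_0=\Big\{x\in\R^p:\sum_l\langle\xi_l\rangle^{-2s}|x^\top y_l|^2<\infty\Big\}.
\]
Summing over the coordinate vectors shows that the subspace $F_0$ is not $\R^p$. If $p=1$, then $F(t)=\{0\}$ a.e.\ and $\cN=L^2$.

In general, take a nonzero $x\perp F_0$. Then $\varphi x\in\cN$ for every $\varphi\in C_c^\infty(\cT)$. By \eqref{nondeg} and the Fourier transform, $\vP(\partial)(\varphi x)\ne\mathbf 0$ whenever $\varphi\ne0$. Corollary \ref{cor:class} completes the proof. \qed

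\subsection{Technical Details for Section \ref{subsec:near}}

\subsubsection*{Proof of Theorem \ref{thm:near}}

Let $\eta<1$ and $\vbeta=\vbeta_0+\eta^2\Sigma g$. Define
\[
\vbeta_l=\vbeta_0+\eta u_l,\qquad\lambda_l=\lambda(1+\eta g^\top u_l)/z_l,
\]
where $z_l=1+\eta\int\lambda g^\top u_l\to1$. For large $l$, $|\lambda_l-\lambda|\le2\eta\lambda$. The operator norm of $\Sigma$ is at most one, so $|\vbeta_l-\vbeta|\le2\eta$. Moreover, weak$^\ast$ in $L^\infty$,
\begin{equation}\label{weak}
(1+\eta g^\top u_l)(\vbeta_l-\vbeta)=(1+\eta g^\top u_l)(\eta u_l-\eta^2\Sigma g)\to\eta^2\Sigma g-\eta^2\Sigma g=0 .
\end{equation}

Let $G$ be the law of $\varepsilon$, and put $\vartheta(y)=\{\operatorname{sgn}(y)-E\operatorname{sgn}(\varepsilon)\}/E|\varepsilon|$. This function is bounded, with $E\vartheta(\varepsilon)=0$ and $E\varepsilon\vartheta(\varepsilon)=1$. Define $Q_l$ by two changes to $P$. Draw the evaluation points from $\lambda_l$. Given these, draw the $\varepsilon_{i,m}$ independently from
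\[
\big\{1+\vX_i^\top(\vbeta_l-\vbeta)(T_{i,m})\,\vartheta(y)\big\}\,G(\mathrm dy).
\]
For small $\eta$, this is a probability law with mean $\vX_i^\top(\vbeta_l-\vbeta)(T_{i,m})$ and second moment at most $(1+C\eta)E\varepsilon^2$. Absorbing the mean into the regression function shows that $Q_l$ satisfies C1--C3 with coefficient $\vbeta_l$. For large $l$, $V(Q_l)\le V(P^0)+C\eta$, and $\|\vbeta_l\|_\cH\le\|\vbeta_0\|_\cH+\eta$. The constants do not depend on $g$, $n$ or the law of $N_i$. We can thus choose $\eta_0$ so that $Q_l\in\cP_0(M,B)$ for all $\eta\le\eta_0$ and all large $l$.

Condition on $N_1,\ldots,N_n$. The density of $Q_l$ with respect to $P$, on the space of all underlying variables, is the finite product
\[
\prod_{i,m}z_l^{-1}\big\{1+\eta(g^\top u_l)(T_{i,m})\big\}\big\{1+\vX_i^\top(\vbeta_l-\vbeta)(T_{i,m})\,\vartheta(\varepsilon_{i,m})\big\}.
\]
By \eqref{weak}, each factor is uniformly bounded and tends to one weak$^\ast$ in $L^\infty(\lambda\otimes G)$. Different factors involve independent coordinates, and products of functions of separate coordinates span a dense subspace of $L^1$. Hence the whole product tends to one weak$^\ast$. The conditional expectations of $\phi$ therefore converge, and bounded convergence gives $E_{Q_l}\phi\to E_P\phi$. This proves the inequality.

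Finally, suppose that the system is not hypoelliptic. There are $\zeta_l\in\cZ$ and unit vectors $y_l\in\ker\vP(\ii\zeta_l)$ such that $|\operatorname{Re}\zeta_l|\to\infty$, $\operatorname{Im}\zeta_l\to b$ and $y_l\to y$. Put $u_l(t)=c\operatorname{Re}\{y_l\exp(\ii\zeta_l^\top t)\}$, with $c>0$ small enough that $u_l\in\cH^0(1)$ and $|u_l|\le1$. By the Riemann--Lebesgue lemma, $u_l\to0$ weak$^\ast$ and
\[
\Sigma(t)=\tfrac12c^2\exp(-2b^\top t)\operatorname{Re}(y\bar y^\top).
\]
The matrix $\operatorname{Re}(y\bar y^\top)$ has trace one. For $p=1$, $\Sigma$ is thus bounded away from zero. In general, let $x\ne0$ lie in the range of this matrix, and let $\varphi\in C_c^\infty(\cT)$ be nonzero and sufficiently small. Then $\varphi x=\Sigma g$ for some $g$ with $|g|\le1$, and $\varphi x\notin\ker\cC$ by \eqref{nondeg}. \qed

\end{document}
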